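# A SHARP THRESHOLD FOR THE LAGRANGE MULTIPLIER RULE IN REGULAR PROBLEMS OF THE CALCULUS OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz minimizers of one-dimensional variational problems which are smooth and strongly convex in the velocity and contain a state constraint and a Hölder continuous potential. A weak form of the Euler inclusion with Clarke's cones is proved without compactness or interiority assumptions, provided that the midpoints of the chords of length $r$ of the epigraph of the potential lie within $O(r^{1+\alpha})$ of it, where $\alpha>1/2$. In particular, Lagrange's rule holds for holonomic constraints of full rank and class $C^{1,\alpha}$, $\alpha>1/2$, with a multiplier which need not be a measure. Both statements are false for $\alpha=1/2$.

2020 *Mathematics Subject Classification.* 49K05, 49J52, 49N60.

*Key words and phrases.* Euler inclusion, Lagrange multiplier rule, non-Lipschitz integrand, state constraint, Clarke tangent cone.

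## 1. Introduction

According to Lagrange, an arc minimizing $\int L(t,x,\dot x)\,dt$ on a surface $g=0$ is held there by a force normal to the surface. Nonsmooth analysis absorbs the constraint into the integrand and turns this rule into the Euler inclusion $(\dot p,p)\in\partial L$. Outside the convex case [16], the general proofs of this inclusion require a Lipschitz-like dependence of $L$ on the state (cf. [7], [11], [17]). State constraints are therefore treated separately. Inequalities produce measures as multipliers, while equalities are usually differentiated along the arc, which calls for $g\in C^{1,1}$.

Krastanov and Ribarska [12], continuing [1], proposed to reach integrands which are not Lipschitz in the state by working with tangent cones. Their programme is to construct a multiplier, to study its regularity, and to relate it to the normals to the epigraph of the integrand. They obtained an abstract multiplier rule under a bound on the measure of noncompactness of a "correcting set". This bound already fails for one equality constraint (Remark 2.6). The recent pointwise description of Clarke tangent cones in $L^\infty\times L^1$ in [9] also rests on a condition of pseudo-Lipschitz type. Thus a basic question remains: do the Clarke tangent cones along a minimizer give a necessary condition when no such compactness is available?

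We answer this question for Lipschitz minimizers and integrands $f(x,V(x),\dot x)$. Here $f$ is locally Lipschitz, strongly increasing in its second argument, and smooth and strongly convex in the velocity. The function $V$ is Hölder continuous on a closed set $S$, the state constraint. The answer depends on the order $1+\alpha$ up to which the epigraph of $V$ is convex (Definition 2.1).

- If $\alpha>1/2$, a weak form of the Euler inclusion holds at every interior moment of time, with cost multiplier one (Theorem 4.3). The tangent cones may have empty interior and varying dimension, and the adjoint arc may have infinite variation on every interval. Lagrange's rule for $C^{1,\alpha}$ constraints of full rank follows (Corollary 4.4).
- If $\alpha=1/2$, the rule fails. Every smooth simple plane arc, traversed at unit speed, is a strict local minimizer of the kinetic energy on some $C^{1,1/2}$ surface tangent to the plane along the whole arc (Theorem 5.1).
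- Without the geometric assumption, the same failure occurs for unconstrained problems whose potential has any prescribed concave non-Lipschitz modulus of continuity (Theorem 5.1).

The counterexamples differ from those of Ball and Mizel [3] and of Gratwick and Preiss [10], where the minimizer is singular. Here the minimizer and the adjoint arc are smooth and every term of the inclusion is defined, yet the inclusion can be false at every moment.

Several earlier results are close to ours. For geodesics in sets corresponding to $\alpha=1$, the inclusion goes back to Canino [5]. The Hölder regularity of geodesics in almost convex sets was studied by Lytchak [15]. State constraints of equality type are also the subject of [13], a paper we know only through its citation in [9]. The exponent $1/2$ is familiar from isometric embeddings. It appears in Borisov's theory of parallel translation on $C^{1,\alpha}$ surfaces [4]. De Lellis and Inauen [8] proved that a $C^{1,\alpha}$ isometric immersion of a $C^2$ Riemannian manifold induces its Levi-Civita connection if $\alpha>1/2$, and that this can fail if $\alpha<1/2$. We therefore claim no priority for the geodesic case of Corollary 4.4. In Theorem 4.3 there is neither a manifold nor a smooth intrinsic metric, and Theorem 5.1 reaches the critical exponent itself. Since we need regularity in the velocity, our results do not contain those of [7] or [12].

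From [12] we take the idea of correcting a variation infinitely many times. There the corrections accumulate in a compact set. Here they oscillate on finer and finer time scales, and their effect is summed by means of the regularity of the minimizer.

Section 2 contains the assumptions and two geometric lemmas. The regularity of the minimizer is obtained in Section 3 and the necessary condition in Section 4. Section 5 is devoted to the counterexamples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\bar{\mathbf B}$ for the closed unit ball, $d(\cdot,A)$ for the distance to $A$, and $\operatorname{ri}$ for the relative interior. The letter $C$ denotes constants which may change from line to line.

Let $A\subset\mathbb R^m$ be closed and $P_0\in A$. A vector $v$ belongs to the Clarke tangent cone $\widehat T_A(P_0)$ if for every $\varepsilon>0$ there is $\delta>0$ such that
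$$d(P+tv,A)\le\varepsilon t\quad\text{for all } P\in A\cap(P_0+\delta\bar{\mathbf B}),\ t\in[0,\delta].$$
This cone is closed and convex, and its polar is the normal cone $N_A(P_0)$ (cf. [6]). Using a finite $\varepsilon$-net, one can choose the same $\delta$ for all $v$ in a compact subset of the cone. In the terminology of [14], such a subset is a uniform tangent set.

We use Young's theorem [18]: if $h$ and $p$ are Hölder continuous with exponents $\theta$ and $\beta$, and $\theta+\beta>1$, then the Riemann–Stieltjes integral $\int h\,dp$ exists and
$$\Big|\int_a^b h\,dp-h(a)\big(p(b)-p(a)\big)\Big|\le C(b-a)^{\theta+\beta}.\tag{2.1}$$

**Definition 2.1.** Let $\alpha\in(0,1]$. A closed set $A\subset\mathbb R^m$ is said to be *$\alpha$-convex* if for every bounded set $K$ there is $c>0$ such that
$$d\Big(\frac{P+Q}2,A\Big)\le c|P-Q|^{1+\alpha}\quad\text{for all }P,Q\in A\cap K.$$

This is a local power bound for the modulus of nonconvexity of Balashov and Repovš [2].

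**Example 2.2.** Closed convex sets and sets of positive reach are $1$-convex. Products of $\alpha$-convex sets are $\alpha$-convex. If $A$ is $\alpha$-convex and $\Phi$ is a $C^{1,\alpha}$ map whose derivative is surjective on $\Phi^{-1}(A)$, then $\Phi^{-1}(A)$ is $\alpha$-convex. Indeed, $\Phi$ preserves midpoints up to $O(|P-Q|^{1+\alpha})$, and it is metrically regular by Lyusternik's theorem. In particular, regular level sets of $C^{1,\alpha}$ maps are $\alpha$-convex.

For $0<\gamma\le1/(1+\alpha)$ the cusp $\{(u,z):z\ge0,\ |u|\le z^{1/\gamma}\}$ is $\alpha$-convex, because $z^{1/\gamma}$ is locally $C^{1,\alpha}$ on $[0,\infty)$. Hence the non-Lipschitz function $|g(x)|^\gamma$ has an $\alpha$-convex epigraph for every $C^{1,\alpha}$ submersion $g$.

The first lemma is the usual construction by successive midpoints.

**Lemma 2.3.** *Let $A$ be $\alpha$-convex and $K$ be bounded. There are $C,r_0>0$ such that for $r\le r_0$:*

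(i) *any $P,Q\in A\cap K$ with $|P-Q|\le r$ are joined by a Lipschitz curve $\Gamma:[0,1]\to A$ with $|\dot\Gamma-(Q-P)|\le Cr^{1+\alpha}$ a.e.;*

(ii) *if a subset of $A\cap K$ has diameter at most $r$, then its closed convex hull lies in $A+Cr^{1+\alpha}\bar{\mathbf B}$.*

*Proof.* Let $c$ correspond to $K+\bar{\mathbf B}$. Take $r_0$ so small that $q:=1/2+cr_0^\alpha$ satisfies $2q^{1+\alpha}<1$ and $r_0\le1-q$. Starting from $P,Q$, insert repeatedly between any two neighbouring points a point of $A$ nearest to their midpoint. After $k$ rounds the neighbours are at most $q^kr$ apart, and all points lie in $K+\bar{\mathbf B}$. The corresponding polygons $\Gamma_k$, with vertices at the moments $i2^{-k}$, satisfy
$$|\dot\Gamma_{k+1}-\dot\Gamma_k|\le2^{k+1}c\,(q^kr)^{1+\alpha}.$$
Summation proves (i). In particular,
$$d\big(P+\lambda(Q-P),A\big)\le C\lambda|Q-P|^{1+\alpha},\qquad\lambda\in[0,1].\tag{2.2}$$
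By Carathéodory's theorem, (ii) follows from $m$ applications of (2.2), after enlarging $K$ and decreasing $r_0$. □

The next lemma shows that relatively interior tangent vectors approximate the set with a definite rate.

**Lemma 2.4.** *Let $A$ be $\alpha$-convex, $P_0\in A$, $e\in\operatorname{ri}\widehat T_A(P_0)$ and $\Lambda>0$. There is $M>0$ such that for all small $R>0$*
$$d(P+Re,A)\le MR^{1+\alpha}\quad\text{whenever }P\in A,\ |P-P_0|\le\Lambda R.$$

*Proof.* Every contingent vector $v$ at $P_0$ belongs to $\widehat T_A(P_0)$. Indeed, let $P_0+s_kv_k\in A$, $s_k\downarrow0$, $v_k\to v$. If $P\in A$, $|P-P_0|\le s_k^2$ and $0\le t\le s_k$, then (2.2) with $\lambda=t/s_k$ gives
$$d(P+tv,A)\le t\big(|v-v_k|+s_k+Cs_k^\alpha\big).$$

Let $\pi$ be the orthogonal projection onto the linear span $E$ of $\widehat T_A(P_0)$. Join $P_0$ to a nearby point $Q\in A$ by Lemma 2.3(i). The cluster points of $(\Gamma(\lambda)-P_0)/\lambda$ as $\lambda\downarrow0$ are contingent vectors, so they lie in $E$. Therefore
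$$|(I-\pi)(Q-P_0)|\le C|Q-P_0|^{1+\alpha}.\tag{2.3}$$

Choose $\varrho>0$ with $Z:=e+\varrho(\bar{\mathbf B}\cap E)\subset\widehat T_A(P_0)$. Since $Z$ is a uniform tangent set, $d(Q+tv,A)\le\varrho t/2$ for all $v\in Z$, all $Q\in A$ near $P_0$ and all small $t\ge0$. Put $t_k:=2^{-k}R$ and $Q_0:=P$. Suppose that $Q_k\in A$ is such that
$$d_k:=\pi(Q_k-P)-(R-t_k)e\quad\text{satisfies}\quad|d_k|\le\varrho t_{k+1}.$$
Then $v:=e-d_k/t_{k+1}\in Z$. Let $Q_{k+1}$ be a point of $A$ nearest to $Q_k+t_{k+1}v$. We have $d_{k+1}=\pi(Q_{k+1}-Q_k-t_{k+1}v)$, and so $|d_{k+1}|\le\varrho t_{k+2}$.

The points $Q_k$ stay within $CR$ of $P_0$ and converge to a point $Q\in A$ with $\pi(Q-P)=Re$. By (2.3), applied to $P$ and to $Q$, we get $|Q-P-Re|\le MR^{1+\alpha}$. □

Now let $S\subset\mathbb R^n$ be closed, $U\subset\mathbb R^n$ be open and convex, $V:S\to\mathbb R$ and $f:\mathbb R^n\times\mathbb R\times U\to\mathbb R$. Our problem is
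$$J(x):=\int_0^1f\big(x(t),V(x(t)),\dot x(t)\big)\,dt\to\min\quad\text{subject to}\quad x(t)\in S,\tag{2.4}$$
with $x(0)$ and $x(1)$ fixed. The admissible arcs are the Lipschitz arcs which satisfy these constraints and whose derivative stays a.e. in a compact subset of $U$. A *solution* is an admissible arc which minimizes $J$ among all uniformly close admissible arcs. The assumptions are:

**(A1)** *"regularity in the velocity"*: $f$ is differentiable in $v$, both $f$ and $f_v$ are locally Lipschitz, and for each compact subset of the domain of $f$ there is $m>0$ such that on it
$$f(x,z',v)-f(x,z,v)\ge m(z'-z)\quad\text{for }z'\ge z,$$
$$f(x,z,v')-f(x,z,v)-\langle f_v(x,z,v),v'-v\rangle\ge m|v'-v|^2.\tag{2.5}$$

**(A2)** *"chord condition"*: $V$ is locally Hölder continuous on $S$, with any positive exponent, and its epigraph $A:=\{(x,z):x\in S,\ z\ge V(x)\}$ is $\alpha$-convex.

The model case is $f=L(x,v)+z$. For $V\equiv0$ we get a pure state constraint, and (A2) means that $S$ is $\alpha$-convex.

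**Remark 2.5.** Time-dependent data are covered if (A1) and (A2) hold with $(t,x)$ in place of $x$. Add a state variable $x_0$ with $x_0(0)=0$, $x_0(1)=1$, and use the integrand
$$\tilde f:=v_0f(x_0,x,z,v/v_0)+(v_0-1)^2,\qquad v_0>0,\ v/v_0\in U.$$
The new cost of $(x_0,x)$ is $J(x\circ x_0^{-1})+\int(\dot x_0-1)^2$. Hence a solution $\bar x$ gives the solution $(t,\bar x(t))$. The left side of (2.5) for $\tilde f$ equals $(v_0'-v_0)^2$ plus $v_0'$ times the left side for $f$ at $v'/v_0'$ and $v/v_0$. It follows that $\tilde f$ satisfies (A1).

**Remark 2.6.** In [12] each perturbation of the state from the unit ball of $X$ must be compensated by a uniform tangent vector and an element of a "correcting set" $(U_X,U_Y,U_{\mathbb R})$. It is required that $\mu(U_X-\mathcal L(U_Y))<1$. Here $\mu$ is the ball measure of noncompactness and, for variational problems, $\mathcal L$ is the integration operator from $Y=L^1$ to $X=L^\infty$. Under the constraint $x_n=0$, the $n$-th state component of each tangent vector vanishes. So the $n$-th components of $U_X$ must cover the unit ball of $L^\infty$, and this measure is at least one.

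## 3. Regularity of the solution

In Sections 3 and 4 we assume (A1) and (A2) with $\alpha\in(1/2,1]$, and $\bar x$ is a solution of (2.4). We put
$$z(t):=V(\bar x(t)),\qquad P(t):=(\bar x(t),z(t)),\qquad p(t):=f_v(P(t),\dot{\bar x}(t)).$$
Let $U_0$ be the closed convex hull of the essential range of $\dot{\bar x}$, and fix $\varrho>0$ with $U_0+\varrho\bar{\mathbf B}\subset U$. All comparison arcs will be uniformly close to $\bar x$, with velocities in $U_0+\varrho\bar{\mathbf B}$. Thus the constants in (A1) and Lemma 2.3 can be fixed. The mean value of $\dot{\bar x}$ on an interval $I$ is denoted by $v_I$.

**Lemma 3.1.** *There is $C_0>0$ with the following property. Let $I\subset[0,1]$ be a sufficiently short interval of length $r$. Let $\ell$ be an affine function with $|\dot\ell|\le1$ and $\ell\ge z$ at the ends of $I$, with equality at one end at least. Then*
$$\int_I|\dot{\bar x}-v_I|^2+\int_I(z-\ell)^+\le C_0\,r^{1+2\alpha}+C_0\int_I(\ell-z)^+.$$

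*Proof.* Apply Lemma 2.3(i) to the values of $(\bar x,\ell)$ at the ends of $I$. We obtain an arc $y:I\to S$ with the same ends as $\bar x|_I$ and with
$$|\dot y-v_I|\le Cr^\alpha,\qquad V(y)\le\ell+Cr^{1+\alpha}.$$
Put $F(t,x,v):=f(x,\ell(t),v)$. The minimality of $\bar x$ and (A1) give
$$\int_IF(t,\bar x,\dot{\bar x})+m\int_I(z-\ell)^+-C\int_I(\ell-z)^+\le\int_IF(t,y,\dot y)+Cr^{2+\alpha}.$$

Let $c$ be the affine arc with the same ends. For $u\in\{\bar x,y\}$ put $E_u:=\int_I|\dot u-v_I|^2$. Then $|u-c|\le(rE_u)^{1/2}$, the function $\dot u-v_I$ has mean zero, and $f_v(c(t),\ell(t),v_I)$ oscillates on $I$ by at most $Cr$. Hence
$$mE_u-Cr^{3/2}E_u^{1/2}\le\int_I\big(F(t,u,\dot u)-F(t,c,v_I)\big)\le CE_u+Cr^{3/2}E_u^{1/2}.$$
It remains to use $E_y\le Cr^{1+2\alpha}$, the inequality $Cr^{3/2}E_u^{1/2}\le mE_u/2+C'r^3$, and $\alpha\le1$. □

**Lemma 3.2.** *The interval $[0,1]$ is a finite union of closed intervals on each of which either $z(t)+t$ is nondecreasing or $z(t)-t$ is nonincreasing. In particular, $z$ has bounded variation.*

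*Proof.* We use an iteration of De Giorgi type. Consider a closed interval of small length $r_0$, and let $z$ attain its minimum over it at $t_*$. By symmetry it suffices to prove that $z(t)+t$ is nondecreasing to the right of $t_*$.

Suppose that $t_*\le a<b$ and $z(a)>z(b)+(b-a)$. For $k\in[0,1]$ put $\ell_k(t):=z(b)+k(b-t)$. Then $z\le\ell_k$ at $t_*$ and at $b$, while $z(a)>\ell_k(a)$. Let $I_k\subset(t_*,b)$ be the component of $\{z>\ell_k\}$ containing $a$. These intervals shrink as $k$ grows, and $z=\ell_k$ at the ends of $I_k$. For $k<k'$, Lemma 3.1 yields
$$\tfrac12(k'-k)|I_{k'}|^2\le\int_{I_{k'}}(\ell_{k'}-\ell_k)\le\int_{I_k}(z-\ell_k)\le C_0|I_k|^{1+2\alpha}.$$
Put $r_j:=2^{-j}r_0$, $k_0:=0$ and $k_{j+1}:=k_j+8C_0r_j^{2\alpha-1}$. Since $\alpha>1/2$, all $k_j$ are less than one if $r_0$ is small enough. By induction $|I_{k_j}|\le r_j$ for all $j$. This is impossible, because every $I_{k_j}$ contains the nonempty open interval $I_1$. □

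We measure intervals by
$$\sigma[a,b]:=b-a+\operatorname{Var}_{[a,b]}z.$$
This function is additive and continuous, and $|P(b)-P(a)|\le C\sigma[a,b]$.

**Lemma 3.3.** *The arc $\bar x$ is continuously differentiable. For every $\beta\in(0,1/2)$ there is $C$ such that for $0\le a<b\le1$*
$$|\dot{\bar x}(b)-\dot{\bar x}(a)|+|p(b)-p(a)|\le C\sigma[a,b]^\beta,\tag{3.1}$$
$$|\langle p(b)-p(a),\dot{\bar x}(a)\rangle|\le C\sigma[a,b]^{2\beta}.\tag{3.2}$$
*If $z$ is constant, then $\dot{\bar x}$ and $p$ are $\alpha$-Hölder continuous.*

*Proof.* It is enough to consider short intervals $I=[a,b]$. Let $\gamma\in(0,1]$ be a Hölder exponent of $z$. For $I'\subset I$, Lemma 3.1 with a constant $\ell$ gives
$$\frac1{|I'|}\int_{I'}|\dot{\bar x}-v_{I'}|^2\le C\big(|I'|^{2\alpha}+\operatorname{osc}_{I'}z\big)\le C\min\{\sigma[a,b],|I'|^\gamma\}.$$
So if $I''$ is a half of $I'$, then
$$|v_{I''}-v_{I'}|\le C\sigma[a,b]^\beta|I'|^{\gamma(1/2-\beta)}.$$
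Summing along the dyadic subintervals which shrink to a point of differentiability, we get $|\dot{\bar x}-v_I|\le C\sigma[a,b]^\beta$ a.e. on $I$. This proves that $\bar x\in C^1$ and that (3.1) holds. If $z$ is constant, the same summation gives the bound $C|I|^\alpha$.

For $\phi\in C_c^\infty(0,1)$ and $\theta(t):=t+\varepsilon\phi(t)$ we have $J(\bar x\circ\theta^{-1})=\int f(P,\dot{\bar x}/\dot\theta)\,\dot\theta\,dt$. Differentiation at $\varepsilon=0$ shows that $\langle p,\dot{\bar x}\rangle-f(P,\dot{\bar x})$ is constant. Therefore
$$\langle p(b)-p(a),\dot{\bar x}(a)\rangle=f(P(b),\dot{\bar x}(b))-f(P(a),\dot{\bar x}(a))-\langle p(b),\dot{\bar x}(b)-\dot{\bar x}(a)\rangle.$$
The right side is $O\big(|P(b)-P(a)|+|\dot{\bar x}(b)-\dot{\bar x}(a)|^2\big)$, and (3.2) follows. □

## 4. The Euler inclusion and a Lagrange multiplier rule

We begin with the exponents. Since $\alpha>1/2$, we can choose $\kappa$, and then $\beta<1/2$, so that
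$$1<\kappa<\alpha+\tfrac12,\qquad\eta:=\beta\kappa-\tfrac12>0.$$
Then
$$\alpha-\kappa+\beta\kappa>\eta,\qquad2\beta\kappa-1=2\eta,\qquad\alpha>\kappa-1>\eta.\tag{4.1}$$

Let $f^\circ(t;h,w)$ be Clarke's directional derivative of $f(\cdot,\cdot,\dot{\bar x}(t))$ at $P(t)$ in the direction $(h,w)$. It is the support function of the generalized gradient, which we denote by $\partial f(t)\subset\mathbb R^{n+1}$. It is measurable in $t$, and sublinear and uniformly Lipschitz in $(h,w)$.

Given $[a,b]\subset(0,1)$, put $R:=\sigma[a,b]$, and for Lipschitz $u:[a,b]\to\mathbb R^n$ put
$$D(u):=\langle p(b),u(b)\rangle-\langle p(a),u(a)\rangle-\int_a^b\langle p,\dot u\rangle=\langle p(b)-p(a),u(a)\rangle+\int_a^b\langle p(b)-p,\dot u\rangle.$$
The first expression is additive with respect to the interval. For $0<\delta\le R$, split $[a,b]$ into at most $2R/\delta$ intervals on which $\sigma\le\delta$. The second expression and (3.1), applied on each of them, give
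$$|D(u)|\le CR\,\delta^{\beta-1}\big(\|u\|_\infty+\delta\|\dot u\|_\infty\big).\tag{4.2}$$

The first lemma turns almost admissible variations into admissible ones.

**Lemma 4.1.** *Fix $[a,b]\subset(0,1)$, and let $s$ run through a positive sequence tending to zero. Let the Lipschitz functions $h_s:[a,b]\to\mathbb R^n$ and the reals $w_s$ satisfy*
$$\|h_s\|_\infty+|w_s|+s\|\dot h_s\|_\infty=O(1),\qquad s\|\dot h_s\|_2^2\to0,$$
$$\sup_{t\in[a,b]}d\big(P(t)+s(h_s(t),w_s),A\big)=O(s^{1+\alpha}).$$
*Then $D(h_s)\le\int_a^bf^\circ(t;h_s(t),w_s)\,dt+o(1)$.*

*Proof.* By Lemma 2.3(ii), the hypotheses are preserved when $(h_s,w_s)$ is multiplied by a constant from $(0,1)$. The conclusion is positively homogeneous. So we may assume that $s\|\dot h_s\|_\infty\le\varrho/2$.

*1st step: An arc in $S$.* Divide $[a,b]$ into equal intervals $I_i=[t_i,t_{i+1}]$ of length $\delta\in[s^\kappa/2,s^\kappa]$. Choose $(y_i,\zeta_i)\in A$ within $O(s^{1+\alpha})$ of $P(t_i)+s(h_s(t_i),w_s)$. Then $|y_{i+1}-y_i|=O(\delta)$. Raise the two neighbouring points to the common height $\max\{\zeta_i,\zeta_{i+1}\}$, and join them over $I_i$ by Lemma 2.3(i). This gives a Lipschitz arc $y:[a,b]\to S$ with $y(t_i)=y_i$ and
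$$V(y(t))\le z(t)+sw_s+\operatorname{osc}_{I_i}z+O(s^{1+\alpha}),\qquad t\in I_i.\tag{4.3}$$

Write
$$G:=y-\bar x=sh_s+\psi+\rho,$$
where $\bar x+sh_s+\psi$ is the piecewise affine interpolant of $\bar x+sh_s$ at the nodes $t_i$. By construction $\|\rho\|_\infty+\delta\|\dot\rho\|_\infty=O(s^{1+\alpha})$. Since $\kappa<\alpha+1/2$, we have $\|\dot\rho\|_\infty^2=o(s)$. In particular $\dot y\in U_0+\varrho\bar{\mathbf B}$ for small $s$. By (4.1) and (4.2), $D(\rho)=o(s)$.

Hölder's inequality gives $\sum_i\delta\,\sigma[t_i,t_{i+1}]^{2\beta}=O(\delta^{2\beta})=o(s)$. Hence (3.1) implies
$$\|\dot\psi\|_2\le s\|\dot h_s\|_2+O(\delta^\beta)=o(s^{1/2}).$$
As $\psi$ vanishes at the nodes, $\|\psi\|_\infty=O(\delta)$ and
$$|D(\psi)|=\Big|\sum_i\int_{I_i}\langle p-p(t_i),\dot\psi\rangle\Big|\le O(\delta^\beta)\|\dot\psi\|_2=o(s).$$
Altogether,
$$\|G-sh_s\|_\infty=o(s),\qquad\|\dot G\|_2^2=o(s),\qquad D(G)=sD(h_s)+o(s).\tag{4.4}$$

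*2nd step: Its cost.* The integral of the last two terms in (4.3) is at most $\delta R+O(s^{1+\alpha})=o(s)$. Also, by (A1),
$$f(y,z+sw_s,\dot y)\le f(y,z+sw_s,\dot{\bar x})+\langle p,\dot G\rangle+Cs|\dot G|+C|\dot G|^2.$$
For each fixed $t$ we have $f(P(t)+e,\dot{\bar x}(t))-f(P(t),\dot{\bar x}(t))\le f^\circ(t;e)+o(|e|)$ as $e\to0$, and the remainder is bounded by $C|e|$ uniformly in $t$. Dominated convergence and (4.4) yield
$$\int_a^b\big(f(y,V(y),\dot y)-f(P,\dot{\bar x})\big)\le\int_a^b\langle p,\dot G\rangle+s\int_a^bf^\circ(t;h_s,w_s)\,dt+o(s).$$

*3rd step: Returning to $\bar x$.* Fix a large $N$. Over $[b,b+Ns]$ join $y(b)$ to $\bar x(b+Ns)$, again at a common height as in the first step. Since $z$ and $\dot{\bar x}$ are continuous, on this interval
$$\dot y=\dot{\bar x}(b)-\frac{G(b)}{Ns}+o(1),\qquad V(y)\le z(b)+o(1).$$
The excess cost there is at most
$$Ns\Big(f\Big(P(b),\dot{\bar x}(b)-\frac{G(b)}{Ns}\Big)-f(P(b),\dot{\bar x}(b))+o(1)\Big)\le-\langle p(b),G(b)\rangle+\frac{Cs}N+o(s),$$
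where $C$ does not depend on $N$. The same construction over $[a-Ns,a]$ costs at most $\langle p(a),G(a)\rangle+Cs/N+o(s)$. Put $y:=\bar x$ elsewhere. Then $y$ is admissible and
$$0\le J(y)-J(\bar x)\le-D(G)+s\int_a^bf^\circ(t;h_s,w_s)\,dt+\frac{Cs}N+o(s).$$
Use (4.4), divide by $s$, let $s\to0$, and then let $N\to\infty$. □

The next proposition is the core of the proof. It passes from one almost admissible variation of size $R$ to arbitrarily small ones.

**Proposition 4.2.** *For each $M>0$ there are $C,R_0>0$ with the following property. Let $[a,b]\subset(0,1)$ lie in one of the intervals of Lemma 3.2, and let $0<R:=\sigma[a,b]\le R_0$. Let $(h,w)\in\mathbb R^{n+1}$ satisfy $|(h,w)|\le M$ and*
$$d\big(P(t)+R(h,w),A\big)\le MR^{1+\alpha}\quad\text{for all }t\in[a,b].$$
*Then*
$$\langle p(b)-p(a),h\rangle\le\int_a^bf^\circ(t;h,w)\,dt+CR^{1+\eta}.$$

*Proof.* Reversing time if necessary, we assume that $z(t)+t$ is nondecreasing on $[a,b]$. Let $R_0\le1$. Put $s_j:=2^{-j}R$, $\delta_j:=s_j^\kappa$, and for bounded Borel functions $u$ on $[a,b]$ put
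$$(\mathcal S_\tau u)(t):=u(\max\{a,t-\tau\}),\qquad\mathcal M_ju:=\frac1{\delta_j}\int_0^{\delta_j}\mathcal S_\tau u\,d\tau.$$
We have $\mathcal S_\tau\mathcal S_{\tau'}=\mathcal S_{\tau+\tau'}$. The operator $\mathcal M_j$ preserves constants and does not increase the supremum norm. For Lipschitz $u$ it increases neither $\|\dot u\|_\infty$ nor $\|\dot u\|_2$. Moreover, $\mathcal M_ju$ is always Lipschitz with constant $2\sup|u|/\delta_j$.

*1st step: Halving the variation.* Put $h_0:=h$ and $w_0:=w$. We construct Lipschitz functions $h_j$ and reals $w_j$ such that
$$d\big(P(t)+s_j(h_j(t),w_j),A\big)\le C_1s_j^{1+\alpha},\qquad t\in[a,b],\tag{4.5}$$
where $C_1\ge M$ is specified below.

Suppose that (4.5) holds for some $j$, and put $w_j':=w_j+C_1s_j^\alpha$. Take a Borel selection of nearest points in (4.5) and raise them. We obtain a Borel function $\rho_j$ with $|\rho_j|\le C_1s_j^\alpha$ and
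$$P(t)+s_j\big(h_j(t)+\rho_j(t),w_j'\big)\in A,\qquad t\in[a,b].$$
Define
$$\xi_j:=\frac{\mathcal M_j\bar x-\bar x}{s_{j+1}},\qquad h_{j+1}:=\mathcal M_j(h_j+\rho_j)+\xi_j,\qquad w_{j+1}:=w_j'+\frac{\delta_j}{s_{j+1}}.$$

Fix $t$. If $t'\in[a,b]$ and $t-\delta_j\le t'\le t$, then $z(t')\le z(t)+\delta_j$. Hence $A$ contains the points
$$\big(\bar x(t'),\,z(t)+\delta_j\big)\quad\text{and}\quad\big(\bar x(t'),\,z(t)+\delta_j\big)+s_j\big(h_j(t')+\rho_j(t'),\,w_j'\big).$$
The point $P(t)+s_{j+1}(h_{j+1}(t),w_{j+1})$ is an average of the midpoints of these pairs. As long as
$$|h_j+\rho_j|\le M+1\quad\text{and}\quad|w_j'|\le M+1,\tag{4.6}$$
all these points form a set of diameter at most $C_2s_j$, where $C_2$ depends only on $M$ and $\|\dot{\bar x}\|_\infty$. Lemma 2.3(ii) then gives (4.5) for $j+1$, if $C_1$ is large in terms of $C_2$ and $R_0$ is small.

Since $|\xi_j|\le Cs_j^{\kappa-1}$, the definitions and (4.1) imply
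$$\|h_j-h\|_\infty+|w_j-w|\le C\sum_{i<j}\big(s_i^\alpha+s_i^{\kappa-1}\big)\le CR^\eta.\tag{4.7}$$
Having fixed $C_1$, we decrease $R_0$ so that (4.7) guarantees (4.6) at every stage. This completes the construction.

Let $\mathcal M_{ij}:=\mathcal M_{j-1}\cdots\mathcal M_{i+1}$, which is the identity for $j=i+1$. Then
$$h_j=h+\sum_{i<j}\mathcal M_{ij}\big(\mathcal M_i\rho_i+\xi_i\big).\tag{4.8}$$

*2nd step: Summing the corrections.* By (4.2) with $\delta=\delta_i$ and by (4.1),
$$|D(\mathcal M_{ij}\mathcal M_i\rho_i)|\le CR\,\delta_i^{\beta-1}s_i^\alpha\le CRs_i^\eta.$$

For the terms containing $\xi_i$ we use (3.2). Put $t^\tau:=\min\{t+\tau,b\}$. Fubini's theorem gives $\int_a^b\sigma[t,t^\tau]\,dt\le\tau R$, so by Hölder's inequality
$$\int_a^b\sigma[t,t^\tau]^{2\beta}\,dt\le R\tau^{2\beta}.\tag{4.9}$$
The second expression for $D$ shows that
$$|D(\bar x-\mathcal S_\tau\bar x)|=\Big|\int_a^b\langle p(t^\tau)-p(t),\dot{\bar x}(t)\rangle\,dt\Big|\le CR\tau^{2\beta}.$$
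Both $\mathcal M_{ij}\mathcal M_i\bar x$ and $\mathcal M_{ij}\bar x$ are averages of functions $\mathcal S_\tau\bar x$ with $\tau\le\sum_{l\ge i}\delta_l\le2\delta_i$. Hence
$$|D(\mathcal M_{ij}\xi_i)|\le CR\,\delta_i^{2\beta}/s_i=CRs_i^{2\eta}.$$
Summing over $i$ in (4.8), we obtain for all $j$
$$|D(h_j)-\langle p(b)-p(a),h\rangle|\le CR^{1+\eta}.\tag{4.10}$$

*3rd step: Using the minimality.* The derivative of $\mathcal M_i\rho_i$ is bounded by $Cs_i^{\alpha-\kappa}$, and $\|\dot\xi_i\|_\infty\le C/s_i$. By (3.1) and (4.9), the squared $L^2$ norm of the derivative of $\mathcal S_\tau\bar x-\bar x$ is at most $C\tau+C\tau^{2\beta}$. Thus $\|\dot\xi_i\|_2\le Cs_i^{\beta\kappa-1}$. The exponents $\alpha-\kappa$ and $\beta\kappa-1$ lie in $(-1/2,0)$, so (4.8) gives
$$s_j\|\dot h_j\|_\infty\le C,\qquad s_j\|\dot h_j\|_2^2\to0.$$
Together with (4.5) and (4.7), these are the hypotheses of Lemma 4.1. Therefore
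$$D(h_j)\le\int_a^bf^\circ(t;h_j,w_j)\,dt+o(1)\le\int_a^bf^\circ(t;h,w)\,dt+CR^{1+\eta}+o(1).$$
It remains to use (4.10) and to let $j\to\infty$. □

**Theorem 4.3** (Euler inclusion). *Let (A1) and (A2) hold with $\alpha>1/2$, and let $\bar x$ be a solution of (2.4). Then $\bar x\in C^1$, the function $V\circ\bar x$ has bounded variation, and the adjoint arc $p=f_v(P,\dot{\bar x})$ has the following properties.*

(i) *For every $t_0\in(0,1)$ and every $(h,w)\in\operatorname{ri}\widehat T_A(P(t_0))$ there is $C$ such that*
$$\langle p(b)-p(a),h\rangle\le\int_a^bf^\circ(t;h,w)\,dt+C\sigma[a,b]^{1+\eta}$$
*for all sufficiently short intervals $[a,b]$ containing $t_0$. Here $\eta>0$ depends only on $\alpha$.*

(ii) *Let $[a,b]\subset(0,1)$, let $h$ be Hölder continuous on $[a,b]$ with an exponent greater than $1/2$, and let $w$ be continuous. If $(h(t),w(t))\in\operatorname{ri}\widehat T_A(P(t))$ for all $t\in[a,b]$, then*
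$$\int_a^b\langle h,dp\rangle\le\int_a^bf^\circ(t;h(t),w(t))\,dt.$$

(iii) *At almost every $t$ at which $p$ is differentiable,*
$$(\dot p(t),0)\in\partial f(t)+N_A(P(t)).$$

*Proof.* The regularity was proved in Section 3. To get (i), apply Proposition 4.2 separately on $[a,t_0]$ and on $[t_0,b]$. When these intervals are short, each lies in one of the intervals of Lemma 3.2. On each of them $|P(t)-P(t_0)|\le CR$, so the remaining hypothesis is supplied by Lemma 2.4.

For (ii), use $\sigma[0,t]$ as the independent variable. In this variable $h$ keeps its Hölder exponent, and $p$ is Hölder continuous with every exponent less than $1/2$. By Young's theorem the function
$$\Phi(t):=\int_a^t\langle h,dp\rangle-\int_a^tf^\circ(\tau;h(\tau),w(\tau))\,d\tau$$
is well defined and continuous. By (2.1) and (i), at every $t\in[a,b)$ we have $\Phi(t')-\Phi(t)\le o(\sigma[t,t'])$ as $t'\downarrow t$. A continuous function whose upper right Dini derivative is everywhere nonpositive is nonincreasing. Hence $\Phi(b)\le0$.

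For (iii), let $p$ and $\sigma[0,\cdot]$ be differentiable at $t$. Let $t$ also be a Lebesgue point of $f^\circ(\cdot\,;e)$ for all rational vectors $e$, and hence for all $e$. Then (i) gives $\langle(\dot p(t),0),e\rangle\le f^\circ(t;e)$ on the relative interior of $\widehat T_A(P(t))$, and so on the whole cone. The closed convex set $\partial f(t)+N_A(P(t))$ has support function $f^\circ(t;\cdot)$ on this cone and $+\infty$ outside it. The inclusion follows. □

For $f=L(x,v)+z$, assertion (iii) reads $\dot p\in\partial_xL+\partial V(\bar x)$, where $\partial V$ is Clarke's subdifferential of $V$ extended by $+\infty$ outside $S$. Assertions (i) and (ii) keep their meaning when $p$ is nowhere differentiable.

**Corollary 4.4** (Lagrange multiplier rule). *Let $L:\mathbb R\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ be of class $C^1$ and strongly convex in $v$ uniformly on compact sets, with $L_v$ locally Lipschitz. Let $g:\mathbb R\times\mathbb R^n\to\mathbb R^k$ be of class $C^{1,\alpha}$, $1/2<\alpha\le1$, with $g_x$ surjective wherever $g=0$. Let $\bar x$ be a strong local minimizer of $\int_0^1L(t,x,\dot x)\,dt$ among the Lipschitz arcs with given ends which satisfy $g(t,x(t))\equiv0$. Then $\bar x\in C^{1,\alpha}$, and there is an $\alpha$-Hölder function $\lambda:[0,1]\to\mathbb R^k$ such that $p:=L_v(t,\bar x,\dot{\bar x})$ satisfies*
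$$p(t)=p(0)+\int_0^tL_x(\tau,\bar x,\dot{\bar x})\,d\tau+\int_0^tg_x(\tau,\bar x)^*\,d\lambda(\tau),\qquad t\in[0,1].$$

*Proof.* Use Remark 2.5 with $f=L+z$, $S=g^{-1}(0)$ and $V=0$. Condition (A2) holds by Example 2.2, and Lemma 3.3 gives $\bar x\in C^{1,\alpha}$. Put
$$G(t):=g_x(t,\bar x(t)),\qquad\Pi:=I-G^*(GG^*)^{-1}G,\qquad q(t):=p(t)-\int_0^tL_x\,d\tau.$$
These functions are $\alpha$-Hölder continuous. The tangent cone to $A$ is $\ker Dg\times[0,\infty)$. Apply Theorem 4.3(ii) to the fields $((0,\pm\Pi(t)e),\varepsilon)$ with $e\in\mathbb R^n$, and let $\varepsilon\downarrow0$. We get $\int_a^b\Pi\,dq=0$ on every interval.

Put $\lambda(t):=\int_0^t(GG^*)^{-1}G\,dq$. By (2.1), $\lambda$ is $\alpha$-Hölder continuous, and the increments of
$$q(t)-\int_0^tG^*d\lambda-\int_0^t\Pi\,dq$$
over intervals of length $\tau$ are $O(\tau^{2\alpha})$. Since $2\alpha>1$, this function is constant. □

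**Remark 4.5.** The multiplier $d\lambda$ need not be a measure. Take $L=|v|^2/2$ and $g=x_2-\phi(x_1)$, where $\phi'$ is $\alpha$-Hölder continuous, $1/2<\alpha<1$, and nowhere differentiable. A motion with constant nonzero speed along this curve is a minimizer. Since $p_2/p_1=\phi'(\bar x_1)$, the arc $p$ has infinite variation on every interval, and so has $\lambda$.

## 5. Sharpness of the exponent

In this section $n=3$, $U=\mathbb R^3$ and $f(x,z,v)=|v|^2/2+z$. A *non-Lipschitz modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$.

**Theorem 5.1.** *Let $c:[0,1]\to\mathbb R^2$ be an injective $C^\infty$ arc with $|\dot c|=1$, let $\bar x:=(c,0)$, and let $\omega$ be a non-Lipschitz modulus. There is a compactly supported $g\in C^1(\mathbb R^2)$, with $g=0$ and $\nabla g=0$ along $c$, such that $\bar x$ is a strict solution of (2.4) in each of the cases*

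(a) $S=\mathbb R^3$ *and* $V(x)=\omega(|x_3-g(x_1,x_2)|)$;

(b) $S$ *is the graph of $g$ and* $V=0$.

*In both cases the conclusions* (i) *and* (iii) *of Theorem 4.3 fail at every $t\in(0,1)$ with $\ddot c(t)\ne0$, and* (ii) *fails near every such $t$. For $\omega(r)=r^{2/3}$ one can take $g\in C^{1,1/2}$, and then both problems satisfy (A1) and (A2) with $\alpha=1/2$.*

*Proof.* The idea is to corrugate the plane so that a path at distance $r$ from $c$ pays a large multiple of $r$. This outweighs what the path can gain from the curvature of $c$.

*1st step: An oscillating profile.* Let $\chi\ge0$ be smooth and supported in $(1/2,2)$, with $\sum_{k\in\mathbb Z}\chi(2^k\lambda)=1$ for $\lambda>0$. Put
$$W(\theta,\lambda):=\sum_{k\in\mathbb Z}\chi(2^k\lambda)\sin(2\pi2^k\theta).$$
Then $|W|\le1$, and the derivatives of $W$ of order $j$ are $O(\lambda^{-j})$. For fixed $\lambda$ at most two consecutive terms are present. So $W(\cdot,\lambda)$ has a period $\ell<2\lambda$, mean zero, and mean square at least $1/4$.

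Consequently, for each $\theta$ the mean of $|W(\theta+\tau,\lambda)-W(\theta,\lambda)|^2$ over $\tau\in[0,\ell]$ is at least $1/4$. This quantity never exceeds $4$. Hence the set
$$Z:=\{\tau\in[0,\ell]:|W(\theta+\tau,\lambda)-W(\theta,\lambda)|\ge1/4\}\tag{5.1}$$
has measure at least $\ell/32$.

*2nd step: The surface.* If $\omega(r)=r^{2/3}$, put $\lambda(r):=r$. Otherwise put $\lambda(r):=r/\sqrt{\tilde\omega(r)}$, where $\tilde\omega(r):=r^{-1}\int_0^r\omega$. By concavity, $\omega/2\le\tilde\omega\le\omega$ and $0\le r\tilde\omega'\le\tilde\omega$. In both cases $0\le r\lambda'\le\lambda$ and $\lambda(r)=o(\sqrt r)$ as $r\downarrow0$.

For a constant $K\ge1$, to be chosen later, put
$$\varepsilon(r):=K\sqrt r\,\lambda(r),\qquad g_0(\theta,y):=\varepsilon(|y|)\,W(\theta,\lambda(|y|)),\qquad g_0(\theta,0):=0.$$
For all small $r$ we have
$$\omega(\varepsilon(r))\ge K^{2/3}r.\tag{5.2}$$
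In the first case this is an equality. In the second case $\varepsilon(r)\le r$ for small $r$, and concavity gives
$$\omega(\varepsilon(r))\ge\frac{\varepsilon(r)}r\,\omega(r)\ge K\sqrt{r\omega(r)}\ge Kr.$$

With $r=|y|$ we have $|\partial_\theta g_0|\le CK\sqrt r$ and $|g_0|/r+|\partial_yg_0|\le CK\lambda(r)/\sqrt r$. Thus $g_0\in C^1$, its gradient vanishes on $y=0$, and $g_0$ is $1$-Lipschitz on a strip $|y|\le y_0$.

If $\lambda(r)=r$, then $|\nabla g_0|\le CK|y|^{1/2}$ and $|\nabla^2g_0|\le CK|y|^{-1/2}$. For two points at distance $\delta$, use the first bound if both satisfy $|y|\le2\delta$, and the second one otherwise. This shows that $g_0\in C^{1,1/2}$.

Extend $c$ slightly beyond its ends, and let $\nu$ be its unit normal. The map $(\theta,y)\mapsto c(\theta)+y\nu(\theta)$ defines smooth coordinates near the arc. Let $g$ be $g_0$ in these coordinates, multiplied by a smooth cut-off function which equals one near $c([0,1])$.

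*3rd step: Minimality.* It suffices to treat (a), because (b) is its restriction to the arcs along which $V=0$. Let $x$ be an admissible arc, uniformly close to $\bar x$, with coordinates $(\theta(t),y(t),x_3(t))$. Put
$$u:=(\theta-t,\,y,\,x_3),\qquad\Delta:=|x_3-g_0(\theta,y)|,\qquad e:=|\dot u|+\sqrt{\omega(\Delta)}.$$
Outside $[0,1]$ put $\theta(t):=t$ and $y=x_3:=0$, so that $u$, $\Delta$ and $e$ vanish there. If $k$ is the curvature of $c$, then for small $|y|$
$$|\dot x|^2=(1-k(\theta)y)^2\dot\theta^2+\dot y^2+\dot x_3^2\ge1+2\dot u_1+\tfrac12|\dot u|^2-C|y|.$$
Since $\int\dot u_1=0$, we get
$$J(x)-J(\bar x)\ge\frac18\int e^2-C_3\int|y|,\tag{5.3}$$
where $C_3$ depends only on $c$.

Let $e^*(t):=\sup_{l>0}l^{-1}\int_t^{t+l}e$. We claim that, with an absolute constant $c_0>0$,
$$e^*(t)\ge c_0K^{1/3}\sqrt{|y(t)|}.\tag{5.4}$$
Fix $t$ with $r:=|y(t)|>0$, and write $\varepsilon=\varepsilon(r)$. Take $\ell$ and $Z$ from (5.1) for $\theta(t)$ and $\lambda(r)$. The point $(\theta(t+\tau),y(t+\tau))$ is within $|u(t+\tau)-u(t)|$ of $(\theta(t)+\tau,y(t))$. Hence for $\tau\in Z$
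$$\frac\varepsilon4\le|g_0(\theta(t)+\tau,y(t))-g_0(\theta(t),y(t))|\le2\int_t^{t+\ell}|\dot u|+\Delta(t)+\Delta(t+\tau).$$
So one of the following three cases occurs.

- $\int_t^{t+\ell}|\dot u|\ge\varepsilon/24$. Then $e^*(t)\ge K\sqrt r/48$.
- $\Delta(t)\ge\varepsilon/12$. Then $e^*(t)\ge\sqrt{\omega(\varepsilon/12)}$, by the continuity of $\Delta$.
- $\Delta(t+\tau)\ge\varepsilon/12$ for all $\tau\in Z$. Then $e^*(t)\ge\sqrt{\omega(\varepsilon/12)}/32$.

By concavity and (5.2), $\omega(\varepsilon/12)\ge K^{2/3}r/12$. This proves (5.4).

The Hardy–Littlewood maximal inequality in $L^2(\mathbb R)$ now gives $\int|y|\le CK^{-2/3}\int e^2$ with an absolute constant $C$. Choose first $K$ large in terms of $C_3$, and then the neighbourhood of $\bar x$ small. By (5.3),
$$J(x)-J(\bar x)\ge\frac1{16}\int e^2,$$
which is positive unless $x=\bar x$.

*4th step: The tangent cones.* The $C^1$ diffeomorphism $(x,z)\mapsto(x_1,x_2,x_3-g(x_1,x_2),z)$ has the identity as its derivative at $P(t)$. It maps $A$ onto $\{z\ge\omega(|x_3|)\}$ in case (a), and onto $\{x_3=0,\ z\ge0\}$ in case (b). Since $\omega(r)/r\to\infty$, in both cases
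$$\widehat T_A(P(t))=\mathbb R^2\times\{0\}\times[0,\infty).$$
Moreover, $p=\dot{\bar x}$, $f^\circ(t;h,w)=w$ and $\sigma[a,b]=b-a$. Thus (iii) would require $\ddot c(t)=0$. If $\ddot c(t)\ne0$, the constant pair $h:=(\ddot c(t),0)$, $w:=|h|^2/2$ violates (i) and (ii) on all short intervals around $t$. The last assertion of the theorem follows from the second step and Example 2.2. □

Taking for $c$ an arc of a circle, we see that Theorem 4.3 and Corollary 4.4 are false for every $\alpha\le1/2$. In case (b) the acceleration of the minimizer is a unit vector tangent to the constraint surface at every moment. In case (a) the potential satisfies $|V(x)-V(x')|\le C\omega(|x-x'|)$. Hence, without a geometric assumption, no non-Lipschitz modulus of continuity in the state guarantees the Euler inclusion, even for the integrand $|\dot x|^2/2+V(x)$ and a smooth minimizer.
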